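# How many tuning parameters does a penalty function need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The folded concave penalties used for variable selection have two tuning parameters, and it has been argued that more are unnecessary. We determine how many are needed. A family of penalties is compared, on every design with $p$ covariates, with the best folded concave penalty for that design. The criterion is the smallest effect size at which the global minimizer has the weak oracle property, and a constant factor of slack in the sparsity is allowed. We prove that the number of tuning parameters necessary and sufficient to stay within a constant factor of the best penalty is of order $(\log p)^2/\log\log p$. With fewer than a constant times $(\log p/\log\log p)^2$ parameters, every family loses a factor $\log p$ in sample size on some design, which is as much as the $L_0$ penalty loses. A bound on the model size removes the difficulty. With such a bound, the $L_0$, MCP, SICA and Log penalties are within a universal constant of the best folded concave penalty on every design.

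**Keywords and phrases:** Folded concave penalties; number of tuning parameters; weak oracle property; correlated designs.

## 1. Introduction

In genome-wide association studies, a few important covariates must be selected from a very large number of strongly correlated ones. The genotypes are known before the penalty is chosen, so the penalty can be adapted to the design. Each additional tuning parameter makes this adaptation more flexible and more expensive. It is therefore natural to ask when further parameters stop helping.

The standard folded concave penalties are SCAD (Fan and Li, 2001), MCP (C.-H. Zhang, 2010), SICA (Lv and Fan, 2009) and Log. Chen, Sun and Fine (2016) compared them through sufficient conditions, adapted from Fan and Lv (2011), for the existence of a local solution with the weak oracle property. Their main conditions involve the penalty through two of its derivatives. They concluded that two tuning parameters are enough, and that penalties bridging $L_0$ and $L_1$ are preferable. They also noted the lack of necessary conditions and proposed studying constrained versions of SICA and Log.

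Zhang and Zhang (2012) gave sufficient conditions for global solutions with concave penalties. Shen et al. (2013) and Gao and Aragam (2025) studied the optimality of subset selection in the worst case over classes of problems. Guo, Zhu and Fan (2020) and Roy, Tewari and Zhu (2023) obtained design-specific conditions for best subset selection. Zhang, Wainwright and Jordan (2017) proved prediction lower bounds for local solutions with arbitrary separable penalties. The closest design-by-design comparison of penalties that we know is due to Gribonval and Nielsen (2007), for noiseless data. There $L_0$ is always best, and no tuning is needed.

With noise the answer is different. We show that matching the best folded concave penalty on every design takes $\Theta\{(\log p)^2/\log\log p\}$ tuning parameters, and we give an explicit family that does so. We also determine the loss for every smaller number of parameters, up to constants in the exponent. Finally, we show that the recommendation of Chen, Sun and Fine holds on every design once the model size is constrained.

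## 2. Theoretical results

### 2.1. Notations and problem setup

Let $y=X\beta+\varepsilon$, where $\varepsilon\sim N(0,I_n)$ and $X$ is a fixed $n\times p$ matrix with columns of norm one. Other noise levels and normalizations follow by rescaling. Write $S=\operatorname{supp}\beta$. For a set $U$ of columns, $P_U$ is the projection on their span, $G_U=X_U^\top X_U$ and $X_U^+=G_U^{-1}X_U^\top$. The $i$-th largest modulus among the entries of $v$ is $|v|_{(i)}$. For a matrix, $\|\cdot\|_\infty$ is the largest $L_1$ norm of a row. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Condition 1.** The penalty $\rho:[0,\infty)\to[0,\infty)$ is nondecreasing and concave, with $\rho(0)=0$.

We call such a penalty folded concave. Kinks and a jump at zero are allowed, so $L_0$, $L_1$ and capped $L_1$ are included. Every such $\rho$ is subadditive. We write $\rho(b)=\sum_j\rho(|b_j|)$ and minimize
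$$Q(b)=\tfrac12\|y-Xb\|^2+\rho(b).$$
The minimum is attained, because by concavity only supports with linearly independent columns need to be considered.

Let $\Theta(s,d)$ be the set of $\beta$ with $|S|\le s$ and $|\beta_j|\ge2d$ on $S$. We say that $\rho$ has the *weak oracle property at* $(s,d)$ if, for every $\beta\in\Theta(s,d)$, with probability at least $0.9$ every global minimizer satisfies
$$\hat b_{S^c}=0,\qquad \|\hat b-\beta\|_\infty\le d .$$

For a family $\mathcal F$ of folded concave penalties, let $d_{\mathcal F}(X,s)$ be the infimum of the $d$ at which some member has this property. Thus the family is tuned ideally for the design. Let $d_*(X,s)$ be the same infimum over all folded concave penalties. The *loss* of the family is
$$L(\mathcal F;p,s)=\sup_X\left\{\frac{d_{\mathcal F}(X,s)}{d_*(X,3s)}\right\}^2,$$
where $X$ ranges over all designs with $p$ columns and $d_*(X,3s)<\infty$. At a fixed correlation matrix, this squared ratio of effect sizes is a ratio of sample sizes. The factor $3$ plays the same part as in sparse eigenvalue conditions. It only strengthens our lower bound.

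A space-filling curve can encode many parameters in one, so counting parameters requires a regularity condition.

**Condition 2** ($k$ tuning parameters). $\mathcal F=\{\rho_\varpi:\varpi\in\Omega\}$ with $\Omega\subset\mathbb R^k$, and the map $(\varpi,t)\mapsto\rho_\varpi(t)$ is definable in an o-minimal expansion of the real field.

By Wilkie (1996), this covers every family given by a finite formula built from arithmetic operations, powers, exponentials, logarithms and case distinctions. The formula may be arbitrarily long and may depend on $p$ and $s$.

### 2.2. The role of the number of tuning parameters

Let $\mathcal F_k$ consist of the penalties
$$\rho(t)=a_0\,1\{t>0\}+\sum_{1\le i\le(k-1)/2}a_i\min(t/\tau_i,1),\qquad a_i\ge0,\ \tau_i>0 .$$
These are sums of $L_0$ and capped $L_1$ penalties (T. Zhang, 2010), and $\mathcal F_1$ is the $L_0$ family. Put
$$k_p=\frac{(\log p)^2}{\log\log p}.$$

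**Theorem 1.** *There are absolute constants $c,C,p_0$ such that the following holds for all $p\ge p_0$ and $k\ge1$.*

*(a) For every $s\ge1$,*
$$L(\mathcal F_k;p,s)\le C\min\{\log p,\ \exp(Ck_p/k)\}.$$

*(b) If $(\log p)^4\le s\le p^{1/20}$, then every family $\mathcal F$ with $k$ tuning parameters satisfies*
$$L(\mathcal F;p,s)\ge c\min\{\log p,\ \exp(ck_p/k)\}.$$
*The design witnessing this bound has $n\le Cp^{1/10}$.*

**Corollary 1.** *In the range of $s$ in part (b), a bounded loss is attainable if and only if $k\gtrsim k_p$. If $k\le c(\log p/\log\log p)^2$, every family has loss at least $c\log p$, and $L_0$ attains this order. In particular SCAD, MCP, SICA and Log have loss at least $c\log p$, even when both of their parameters are tuned ideally.*

The quantity $k_p$ arises as follows. On some designs, a few very large coefficients enable many small ones to fit the noise. A penalty must then either charge $\log p$ for every covariate, or increase by a factor $e^{\ell}$ with $\ell\asymp\log p$.

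Near dependencies among the covariates limit how fast the penalty may increase, and these limits are tight over stretches on which $\log\rho$ rises by about $\log\ell$. The scales can be arranged so that a $k$-parameter family rises in only $O(k)$ jumps. It then falls behind by one jump, of size about $\ell/k$, on each of about $\ell/\log\ell$ stretches. The total deficit is of order $k_p/k$.

### 2.3. The role of a bound on the model size

We call $X$ *regular with parameters* $(s,d,\lambda,\mu)$ if it satisfies the following conditions.

**Condition 3.1.** $|v|_{(i)}\le d\|Xv\|/\sqrt{\lambda i}$ for all $i$, whenever $|\operatorname{supp}v|\le3s$.

**Condition 3.2.** For each $S$ with $|S|\le s$, the following event has probability at least $0.95$: $\|X_S^+\varepsilon\|_\infty\le d$, and $\|(P_{S\cup T}-P_S)\varepsilon\|^2\le\lambda|T|$ for all $|T|\le2s$.

**Condition 3.3.** $\mu\|G_S^{-1}\|_\infty\le d$ for $|S|\le s$. Moreover, $\mu\|v\|_1\le\sqrt{\lambda|V|}\,\|Xv\|$ whenever $J$ and $V$ are disjoint, $|J\cup V|\le3s$, $\operatorname{supp}v\subset J\cup V$ and $X_J^\top Xv=0$.

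Regularity is preserved under the change
$$(d,\lambda,\mu)\longmapsto(Kd,K^2\lambda,K\mu),\qquad K\ge1. \tag{1}$$

**Proposition 1** (Necessary conditions). *Suppose that $\rho$ has the weak oracle property at $(s_1,d)$. Put $\lambda=\rho(3d)$ and $\mu_0=\rho'(3d+)$. Then $\lambda\ge1.3$, and the following statements hold.*

*(a) For $\beta\in\Theta(s_1,d)$, the function*
$$\Delta_\beta(b)=\tfrac12\|X(\beta-b)\|^2+\rho(b)-\rho(\beta)+6\lambda|S|$$
*is nonnegative. With probability at least $0.99$, $|\langle\varepsilon,X(\beta-b)\rangle|\le C\Delta_\beta(b)$ for all $b$.*

*(b) $|v|_{(i)}\le15d\|Xv\|/\sqrt{\lambda i}$ whenever $|\operatorname{supp}v|\le s_1$.*

*(c) If $s_1=3s$, then $X$ is regular with parameters $(s,Cd,C\lambda,\mu)$ for some positive $\mu\ge\mu_0$.*

**Proposition 2** (Sufficiency among small models). *Let $X$ be regular with parameters $(s,d,\lambda,\mu)$. Let $\rho(t)=a1\{t>0\}+\phi(t)$, where $5\lambda\le a\le10\lambda$ and $\phi$ is folded concave and $\mu$-Lipschitz. Let $\beta\in\Theta(s,10d)$. On the event of Condition 3.2, every global minimizer $b$ with $|\operatorname{supp}b\setminus S|\le2s$ has support $S$ and satisfies $\|b-\beta\|_\infty\le2d$. The same holds for every minimizer subject to $|\operatorname{supp}b|\le s$.*

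**Theorem 2.** *Suppose that, on a given design, some folded concave penalty has the weak oracle property at $(3s,d)$. Then each of the $L_0$, MCP, SICA and Log penalties, suitably tuned and minimized subject to $|\operatorname{supp}b|\le s$, has the weak oracle property at $(s,Cd)$.*

Hence, up to constants, a flexible penalty is useful only for excluding models that are too large. The proofs are in the Appendix.

## 3. Conclusion and discussion

For unconstrained penalized least squares, two tuning parameters give no improvement over one in the order of the worst-case loss. Improvement begins at order $(\log p/\log\log p)^2$ parameters and is complete at order $(\log p)^2/\log\log p$. A bound on the model size does the same work with a single additional parameter. This supports the constrained versions of SICA and Log proposed by Chen, Sun and Fine. It does not contradict their propositions, which concern the existence of a local solution.

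Our results concern global minimizers and ideal tuning in the Gaussian linear model, and say nothing about computation. The designs in Theorem 1(b) are extremely collinear. They delimit what can be guaranteed for all designs and are not models of genotype data. We have not determined the loss when the two sparsity levels in its definition are exactly equal. The lower bound remains valid in that case.

## Appendix

"Success" denotes the event in the definition of the weak oracle property. We use the lemma of Borell (1974) in the following form: if a closed symmetric convex set has Gaussian measure at least $0.6$, then its dilation by an absolute constant has measure at least $0.99$.

### A.1. Proof of Proposition 1

Let $|U|\le s_1$. Since $\beta$ is estimated to within $d$ on the whole orthant $[2d,\infty)^U$, the matrix $X_U$ is injective. Least squares is minimax for this loss on the orthant, by the inequality of Anderson (1955) applied with a uniform prior on a growing cube. Hence
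$$P(\|X_U^+\varepsilon\|_\infty\le d)\ge0.9. \tag{2}$$
In particular $d\ge1.64$. The event $|\langle X_1,\varepsilon\rangle|\ge1.64$ has probability above $0.1$. Comparing $0$ with $\pm1.64e_1$ when $\beta=0$ therefore gives $\lambda\ge1.64^2/2>1.3$.

Next take $\beta_j=\pm2d$ on $U$, with the signs of a given row of $G_U^{-1}$. On success, stationarity gives $\hat b_U=\beta_U+X_U^+\varepsilon-G_U^{-1}w$, where $w_j$ has the sign of $\beta_j$ and $|w_j|\ge\mu_0$. Together with (2), this yields
$$\mu_0\|G_U^{-1}\|_\infty\le2d. \tag{3}$$

*(a)* With probability at least $0.8$, we have both success and $\|P_S\varepsilon\|^2\le10|S|$. Then
$$Q(\hat b)\ge\tfrac12\|\varepsilon\|^2+\rho(\beta)-6\lambda|S|,$$
so $-\langle\varepsilon,X(\beta-b)\rangle\le\Delta_\beta(b)$ for all $b$. By symmetry, the two-sided inequality holds with probability at least $0.6$. Thus $\Delta_\beta\ge0$, and Borell's lemma gives the second claim.

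*(b)* Let $U=\operatorname{supp}v$, $I=\{j:|v_j|\ge6d\}$ and $J=U\setminus I$. By homogeneity, it suffices to prove $\|Xv\|\ge(\sqrt2-1)\sqrt{\lambda|I|}$.

Let $\mu_\infty=\lim_{t\to\infty}\rho'(t+)\le\mu_0$. For a large integer $M$, take the true vector
$$v_I+M1_J+\mu_\infty G_U^{-1}1_J .$$
By (3), the last term has sup norm at most $2d$. So on success $|\hat b_j|\ge3d$ for $j\in I$.

Put $y_0=X(v_I+M1_J)+\varepsilon$. For $b$ supported on $U$,
$$\tfrac12\|y-Xb\|^2+\mu_\infty1_J^\top b=\tfrac12\|y_0-Xb\|^2+\text{constant}.$$
The slope of $\rho(t)-\mu_\infty t$ tends to zero. Comparing $\hat b$ with the least squares fit of $y_0$ on $J$ therefore gives
$$\lambda|I|\le\tfrac12\|(P_U-P_J)(Xv+\varepsilon)\|^2+o(1)\qquad(M\to\infty).$$
Success occurs for infinitely many $M$ with probability at least $0.9$. By Markov's inequality, $\|(P_U-P_J)\varepsilon\|^2\le1.2|I|\le\lambda|I|$ with probability at least $1/6$. These events intersect, which proves (b).

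A consequence of (b) and concavity is that, for $|\operatorname{supp}v|\le s_1$ and any set $T$,
$$\|v_T\|_1\le30d\|Xv\|\sqrt{|T|/\lambda},\qquad \rho(v_T)\le\lambda|T|+30\|Xv\|\sqrt{\lambda|T|}. \tag{4}$$

*(c)* Let $|S|\le s$ and $|T|\le2s$, with $T$ disjoint from $S$. Define $v$ on $S\cup T$ by $Xv=(P_{S\cup T}-P_S)\varepsilon$. With probability at least $0.8$, both true vectors $\pm M1_S$ lead to success for infinitely many $M$. Comparing $\hat b$ with $\hat b+v$ then gives, simultaneously for all $T$,
$$0\le-\tfrac12\|Xv\|^2+\rho(v_T)\pm\mu_\infty1_S^\top v .$$
Averaging the two inequalities and using (4), we get $\|Xv\|^2\le C\lambda|T|$. With (2) and Borell's lemma, this proves Condition 3.2.

Now let $v,J,V$ be as in Condition 3.3. We may assume $v\neq0$ and $\|Xv\|^2=\lambda|V|$. By (b), the set $V'=V\cup\{j:|v_j|>d\}$ has at most $226|V|$ elements. By (4) and $\mu_0\le\lambda/(3d)$, both $\rho(v_{V'})$ and $\mu_0\|v_{V'}\|_1$ are at most $C\lambda|V|$.

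Take $\beta_j=\pm2d$ on $J$, with signs opposite to those of $v$. Consider an outcome with success and $\langle\varepsilon,Xv\rangle\ge0$. Then
$$0\le Q(\hat b+v)-Q(\hat b)\le\tfrac12\lambda|V|-\mu_0\|v_{J\setminus V'}\|_1+\rho(v_{V'}).$$
Hence $\mu_0\|v\|_1\le C\lambda|V|$. With (3), this is Condition 3.3. If $\mu_0=0$, any sufficiently small $\mu>0$ works, by injectivity. Condition 3.1 follows from (b) after enlarging the constants. ∎

### A.2. Proofs of Proposition 2 and Theorem 2

*Proposition 2.* Let $\beta^o$ be the least squares estimate on $S$. Put
$$J=S\cap\operatorname{supp}b,\qquad I=S\setminus J,\qquad T=\operatorname{supp}b\setminus S .$$
Let $v$ equal $\beta^o-b$ on $I\cup T$, and choose $v_J$ so that $z=Xv$ is orthogonal to $X_J$. Then $b+v$ is supported in $S$. By Conditions 3.2 and 3.3,
$$\begin{aligned}0\le Q(b+v)-Q(b)&\le-\tfrac12\|z\|^2-\langle z,(I_n-P_S)\varepsilon\rangle+\mu\|v\|_1+a(|I|-|T|)\\&\le-\tfrac14\|z\|^2+4\lambda(|I|+|T|)+a(|I|-|T|).\end{aligned}$$
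Since $|v_j|\ge19d$ on $I$, Condition 3.1 gives $\|z\|^2\ge361\lambda|I|$. Hence $I=T=\emptyset$. Optimality now gives $\|X_S^\top(y-Xb)\|_\infty\le\mu$, so $\|b-\beta^o\|_\infty\le d$. ∎

*Theorem 2.* For $L_0$, combine Propositions 1(c) and 2.

For the other three penalties we use an observation underlying exact relaxations of $L_0$ (Soubies et al., 2015). If $\rho''<-1$ on $(0,t_*)$, no minimizer has a coordinate with modulus in that interval. Replace $\rho$ on $(0,t_*)$ by its tangent at $t_*$. This raises the objective without changing it at any minimizer, so every original minimizer remains a minimizer.

It remains to tune the penalty so that the tangent has intercept near a prescribed value $a$ and arbitrarily small slope.

- For MCP with concavity parameter below $1$, the tangent is horizontal and its height is free.
- For SICA, $at/(t+\tau)$, both $t_*$ and the slope are of order $\tau^{1/3}$, and the intercept tends to $a$ as $\tau\to0$.
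- For Log, $\lambda'\log(1+t/\tau)$ with $\lambda'=a/\log(1/\tau)$, we have $t_*=\sqrt{\lambda'}-\tau$. The slope $\sqrt{\lambda'}$ tends to $0$ and the intercept tends to $a$.

Proposition 2 applies in each case. ∎

### A.3. Proof of Theorem 1(a)

Let $\rho$ have the weak oracle property at $(3s,d)$, with $\lambda$ and $\mu_0$ as in Proposition 1. For a competitor $b$, write $v=\beta-b$ and $U=S\cup\operatorname{supp}b$. By Proposition 2, the task is to exclude competitors with $|U\setminus S|>2s$. These satisfy
$$|\operatorname{supp}b|-|S|\ge|U|/3. \tag{5}$$

With probability $0.99$, $\|P_U\varepsilon\|^2\le C|U|\log p$ for all $U$. So an $L_0$ penalty of height $C\lambda\log p$ excludes them. Applying (1) with $K^2=C\log p$ gives $L(\mathcal F_1;p,s)\le C\log p$.

For the second bound, fix $\alpha\in[1/\log p,1/2]$ and put
$$\Lambda=\lambda p^2,\qquad E=p^{2\alpha},\qquad\delta=1-\alpha^\alpha\ge\tfrac12\alpha\log(1/\alpha).$$

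**Step 1: flattening the penalty.** Replace $\rho$ on $(0,3d)$ by its tangent of slope $\mu_0$, and add $\lambda1\{t>0\}$. The resulting penalty $\rho_1$ satisfies $0\le\rho_1-\rho\le2\lambda$ and $\lambda\le\rho_1(0+)\le2\lambda$. Its slope is at most $\mu_0$. Define
$$f(x)=\Lambda^\alpha\min(x,\Lambda)^{1-\alpha},\qquad g(x)=f(x)-\tfrac12\min(x,\Lambda),\qquad F=f\circ\rho_1 .$$
Each $u\in\{f,g\}$ is concave and nondecreasing, $u(x)/x^{1-\alpha}$ is nonincreasing, and $u(x)\le Ex$ for $x\ge\lambda$. Also $g\ge f/2$. The penalty $F$ has $\lambda\le F(0+)\le2E\lambda$ and slope at most $E\mu_0$.

**Step 2: reducing it to finitely many parameters.** The intercept $\iota(t)=F(t)-tF'(t+)$ is nondecreasing, lies between $F(0+)$ and $\Lambda$, and determines $F$ through
$$F(t)=t\int_t^\infty\iota(\tau)\tau^{-2}\,d\tau .$$
Round $\iota$ down to the grid $F(0+)(1+\delta/8)^i$, and define $\tilde F$ from the rounded function by the same formula.

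Then $\tilde F$ is the sum of $F(0+)1\{t>0\}$ and at most $C\delta^{-1}\log p$ capped $L_1$ terms. Moreover,
$$0\le F-\tilde F\le\delta F/8,\qquad |F'-\tilde F'|\le\delta F(t)/(8t)\quad\text{a.e.}$$
The slope of $\tilde F$ is at most that of $F$ at $0+$.

For $0\le x<x'$, the increment of $F-\tilde F$ over $[x,x']$ has modulus at most $\delta F(x'-x)/4$. This follows from the derivative bound if $x\ge x'-x$, and from the bound on values otherwise. Writing $D_\chi=\chi(b)-\chi(\beta)$ for any penalty $\chi$, we obtain
$$|D_{\tilde F}-D_F|\le\delta F(v)/4. \tag{6}$$

**Step 3: flattening pays for the rounding.** Put $\Delta=\frac12\|Xv\|^2+C\lambda|U|$ with $C$ large. For $|V|\le2s$,
$$\rho_1(v_V)\le\rho_1(v_{V^c})+\Delta. \tag{7}$$
To see this, let $I=\{j\in V:|v_j|\ge2d\}$ and use $\Delta_{v_I}(-v_{I^c})\ge0$ from Proposition 1(a).

We now use a quantitative form of the comparison argument of Gribonval and Nielsen (2007). Let $x_1\ge x_2\ge\cdots$ be the values $\rho_1(|v_j|)$, padded with zeros. We claim that, for $u\in\{f,g\}$,
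$$\sum_{j\le s}u(x_j)\le(1-\delta)\sum_{j>s}u(x_j)+E\Delta. \tag{8}$$
If $x_{2s}=0$, this is immediate from (7). Otherwise put $\kappa=u(x_{2s})/x_{2s}\le E$. The weighted arithmetic–geometric mean inequality gives $z^{1-\alpha}\le\alpha^\alpha(1+z)$. Therefore
$$u(x_j)\le(1-\delta)\{u(x_{2s})+\kappa x_j\}\qquad(j\le s).$$
Sum over $j\le s$ and apply (7). Since $\kappa x_j\le u(x_j)$ for $j>2s$, and $u(x_{2s})\le u(x_j)$ for $s<j\le2s$, we get (8).

By subadditivity and (8),
$$D_{u\circ\rho_1}\ge\tfrac\delta2\sum_ju(x_j)-2E\Delta .$$
Let $\bar\rho=\min(\rho_1,\Lambda)$. Taking $u=f$ and $u=g$ in turn and using (6), we find
$$D_{\tilde F}\ge\tfrac\delta4F(v)-2E\Delta,\qquad D_{\tilde F}\ge\tfrac12D_{\bar\rho}-2E\Delta. \tag{9}$$

**Step 4: the noise.** For $\beta\in\Theta(s,d)$ we claim that, with probability at least $0.98$,
$$|\langle\varepsilon,Xv\rangle|\le C_1(D_{\tilde F}+3E\Delta)\quad\text{for all }b, \tag{10}$$
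where $C_1\ge1$ is absolute. Work on the event of Proposition 1(a), intersected with the event that the projection of $\varepsilon$ on the column space has squared norm at most $100p$.

Suppose first that $x_1\ge\Lambda$. Then (9) gives $D_{\tilde F}+2E\Delta\ge\delta\Lambda/4\ge p$. Since $|\langle\varepsilon,Xv\rangle|\le\Delta+50p$, the claim follows.

Suppose next that $x_1<\Lambda$. Let $N_+$ and $N_-$ be the sums over $S$ of the positive and negative parts of $\rho_1(|b_j|)-\rho_1(|\beta_j|)$. By (7), $N_++N_-\le\rho_1(v_{S^c})+\Delta$. Truncation at $\Lambda$ leaves $\rho_1(v_{S^c})$ unchanged and does not increase $N_-$. Hence
$$D_{\rho_1}\le2\{\rho_1(v_{S^c})-N_-\}+\Delta\le2D_{\bar\rho}+\Delta\le4D_{\tilde F}+9E\Delta .$$
As $\Delta_\beta(b)\le D_{\rho_1}+\Delta$, Proposition 1(a) gives (10).

**Step 5: the tuned penalty.** Let $K=3C_1E$ and
$$\tilde\rho(t)=a1\{t>0\}+C_1K\tilde F(t/K).$$
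For $\beta\in\Theta(s,Kd)$, apply (10) to $\beta/K$ and $b/K$. The objective with penalty $\tilde\rho$ then satisfies
$$Q(b)-Q(\beta)\ge a(|\operatorname{supp}b|-|S|)-CK^2\lambda|U| .$$
By (5), all large competitors are excluded when $a$ is a large absolute multiple of $K^2\lambda$.

The jump of $\tilde\rho$ at zero lies between $a$ and $a+K^2\lambda$, and its slope is at most $K\mu_0$. So Proposition 1(c), (1) and Proposition 2 give the weak oracle property at $(s,CEd)$, with probability at least $0.93$.

We have obtained loss at most $Cp^{4\alpha}$ with at most $C\log p/\{\alpha\log(1/\alpha)\}$ parameters. Take $\alpha=x/\log p$ with $x=\max(1,C_2k_p/k)$ and $C_2$ large. If $x\le\log\log p$, this uses at most $k$ parameters and gives loss at most $Ce^{4x}$. Otherwise the bound $C\log p$ is already sufficient. ∎

### A.4. Two lemmas

The first lemma concerns the generalized weights (Wei, 1991) of a random low-density parity-check matrix (Gallager, 1962).

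**Lemma 1.** *Let $R$ be large, $N=R^3$ and $q=\lfloor3\log N\rfloor$. There are a subspace $\mathcal C\subset\mathbb R^N$ of vectors with zero sum, a matrix $Z$ with at most $CR$ rows, and vectors $u_i\in\mathcal C\cap\{0,\pm1\}^N$ with the following properties.*

*(i) Every nonzero vector in $\mathcal C$ has more than $R/(12\log N)$ nonzero entries. Also $\dim(\mathcal C\cap\mathbb R^T)\le q$ whenever $|T|\le R/5$.*

*(ii) $|\operatorname{supp}u_i|\le CR/\log N$ and $\|Zu_i\|\le2$. For standard normal $\varepsilon$, $\max_i\langle\varepsilon,Zu_i\rangle\ge c\sqrt R$ with probability at least $1/2$.*

*Proof.* Let $r_0=R/(12\log N)$, and let $H$ be an $R\times N$ matrix of independent Bernoulli$(1/r_0)$ entries. With probability tending to one, each column has at most $24\log N$ ones.

We show that, also with probability tending to one, for each $1\le j\le q$ every $j$-dimensional subspace of the kernel of $H$ over $\mathbb F_2$ has support larger than $jr_0$. A vector of weight $t\le r_0$ lies in the kernel with probability
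$$[\{1+(1-2/r_0)^t\}/2]^R\le N^{-6t}.$$
A union bound settles $j=1$.

Let $V$ be a counterexample of the smallest dimension $j\ge2$. Then each $i$-dimensional subspace of $V$, for $i\le j$, has support at least $ir_0/2$. Fix any $V$ with this property.

Generate a row of $H$ by giving the coordinates independent exponential clocks, each ringing by time one with probability $2/r_0$. Place fair bits on the coordinates that ring and zeros elsewhere. The subspace of $V$ vanishing on the coordinates that have rung loses a dimension at a rate at least equal to its current dimension. Its final dimension $D$ is therefore stochastically at most Binomial$(j,e^{-1})$. The row is orthogonal to $V$ with probability
$$\mathbb E\,2^{D-j}\le\{(1+e^{-1})/2\}^j\le e^{-j/3}.$$
There are at most $N^{jr_0}2^{j^2r_0}$ candidates $V$, and $jr_0\le R/4$. The union bound is at most $\sum_je^{-0.07jR}\to0$.

Fix such an $H$, and let $\mathcal C$ consist of the zero-sum vectors in its real kernel. Rank over $\mathbb R$ is at least rank over $\mathbb F_2$, and $qr_0\ge R/5$. This gives (i).

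Let $r$ be the even integer nearest to $100R/\log N$. A greedy choice gives $N^{r/4}\ge e^{24R}$ sets of size $r$ with pairwise intersections of size at most $r/2$. The vector $H1_T$ takes at most $\binom{2402R}{R}\le e^{9R}$ values on these sets. Choose $\lceil e^R\rceil$ sets $T_i$ with a common value, and put $u_i=1_{T_i}-1_{T_1}$.

The squared distances between the $u_i$ lie in $[r,2r]$. The Johnson–Lindenstrauss lemma gives $Z$ with at most $CR$ rows and $1\le\|Z(u_i-u_j)\|\le2$ for $i\ne j$. Sudakov's inequality gives $\mathbb E\max_i\langle\varepsilon,Zu_i\rangle\ge c\sqrt R$, and Gaussian concentration completes (ii). See Vershynin (2018) for these three standard results. ∎

**Lemma 2.** *Let $\mathcal F$ have $k$ tuning parameters, and fix $m$, $p$ and $\Gamma>1$. There are ratios $t_1/t_0,\dots,t_m/t_0$ satisfying*
$$t_l/t_{l-1}\ge\Gamma^3\,t_m/t_l\qquad(1\le l\le m) \tag{11}$$
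*with the following property. For every $t_0>0$ and every $\rho\in\mathcal F$ with $0<\rho(t_m)\le p\rho(t_1)$, at most $2k+3$ indices $l\ge2$ satisfy $\rho(t_l)>e^{1/m}\rho(t_{l-1})$.*

*Proof.* For integers $1\le a\le m\log p$, define
$$z_a(\varpi,x)=\inf\{z\ge1:\rho_\varpi(x/z)\le e^{-a/m}\rho_\varpi(x)\}$$
wherever this is finite. Let $Y\subset\mathbb R^{k+2}$ be the union of the images of all $(k+2)$-tuples of these functions. It is definable and has dimension at most $k+1$, so its interior is empty (van den Dries, 1998, Chapter 4).

By cell decomposition (ibid., Chapter 3), $Y$ is disjoint from an open cell
$$\{z_1>f_0,\ z_2>f_1(z_1),\ \dots,\ z_{k+2}>f_{k+1}(z_1,\dots,z_{k+1})\},$$
where each $f_i$ is continuous or equal to $-\infty$. The region given by $z_l\ge\max(1,f_{l-1}+1)$ for all $l\le i$ is closed, so $f_i$ is bounded above on its bounded subsets. Consequently there is a nondecreasing function $\Phi(z)\ge z$ such that no point of $Y$ satisfies $z_1\ge\Phi(1)$ and $z_{i+1}\ge\Phi(z_i)$ for all $i$.

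Set $\xi_0=1$ and $\xi_{l+1}=\max\{\Phi(\xi_l),\Gamma^3\xi_l^2\}$, and define the ratios by $t_m/t_{m-l}=\xi_l$. Then (11) holds.

If $l\ge2$ and $\rho_\varpi(t_l)>e^{1/m}\rho_\varpi(t_{l-1})$, some $z_a(\varpi,t_m)$ lies in $[t_m/t_l,\,t_m/t_{l-1}]$. Given $2k+4$ such intervals in increasing order, the second, fourth, and so on would produce a forbidden point of $Y$. ∎

### A.5. Proof of Theorem 1(b)

Put
$$\ell=\lfloor(\log p)/20\rfloor,\quad h=1/\ell,\quad m=\ell^2,\quad R=\lceil se^\ell\rceil,\quad s_0=2\lfloor s/2\rfloor .$$
Take $N,q,\mathcal C,Z,u_i$ from Lemma 1. Then $m^2\le s$, $q\le s$ and $\log N\asymp\log p$.

**Step 1: the design.** We reserve disjoint blocks of coordinates, fewer than $p$ in total, and make the following choices in order.

*The code block* has $N$ coordinates. A generic $q\times N$ matrix $W$ is injective on every $\mathcal C\cap\mathbb R^T$ with $|T|\le R/5$. So there is $a_1$ such that
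$$\|u\|\le a_1\{\|Wu\|+\operatorname{dist}(u,\mathcal C)\}\qquad(|\operatorname{supp}u|\le R/5). \tag{12}$$
Put $\zeta=1/(2pa_1\|Z\|)$.

*The key block* has $20s$ coordinates. Let $\mathcal K$ be a generic $q$-dimensional space of zero-sum vectors on it. By compactness, there is $a_2\in(0,1)$ such that each $x\in\mathcal K$ has at least $10s$ entries of modulus at least $a_2\|x\|_\infty$. Choose a matrix $B$ mapping $\mathcal K$ onto $\mathbb R^q$. Scale it so that $\sqrt R\,Wu_i/\zeta=Bx_i$ for some $x_i\in\mathcal K$ with $\|x_i\|_\infty\le1$.

Let $\Gamma=p^4(1+\|B\|)/a_2$, and take the ratios $t_l/t_0$ from Lemma 2. The scale $t_0=d$ will be chosen last.

*A ladder block* is reserved for each $0\le i<j\le m$. It carries a zero-sum vector $v^{ij}$ with $s_0$ entries $\pm t_j$ and $n_{ij}$ entries $\pm t_i$. Here $n_{ij}$ is the least even integer satisfying
$$n_{ij}\ge s_0e^{(j-i+3)h}+9s .$$
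Put $\theta_{ij}(v)=\langle v,v^{ij}\rangle/\|v^{ij}\|^2$.

*The pair block* consists of coordinates $1$ and $2$.

Let $\mathcal N$ be the span of $\mathcal C$, $\mathcal K$, the $v^{ij}$ and $e_1-e_2$. It does not depend on $d$. Its only vectors with at most $9s$ nonzero entries are the multiples of $e_1-e_2$.

Let $A$ be an $R\times p$ matrix whose first row is all ones and whose other rows are generic in $\mathcal N^\perp$. For $|U|\le R$, put $r(U)=|U|-\dim(\mathcal N\cap\mathbb R^U)$. The first $r(U)$ rows of $A_U$ are independent, and $\ker A_U=\mathcal N\cap\mathbb R^U$.

Let $A_\eta=\operatorname{diag}(1,\eta,\eta^2,\dots)A$. As $\eta\to0$, the span of its columns in $U$ tends to the span of the first $r(U)$ coordinate vectors. For each $\eta$, there is $\kappa$ such that
$$\operatorname{dist}(v,\mathcal N\cap\mathbb R^U)\le\kappa\|A_\eta v\|\qquad(v\in\mathbb R^U,\ |U|\le R). \tag{13}$$

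Define $X^0$ by five groups of rows:
$$X^0v=\Big(A_\eta v,\quad\omega Wv_{\rm code}-\frac{Bv_{\rm key}}{t_m},\quad\omega\zeta Zv_{\rm code},\quad\frac{v_1-v_2}{d},\quad(\theta_{ij}(v))_{i<j}\Big).$$
It has $n\le C_0R$ rows, with $C_0$ absolute. Choose $\eta$ small, then $\omega\le1/\kappa$ small, and then $d$ large, so that the following hold.

- (D1) For $|U|\le R$, the projection on the span of the columns $U$ of $A_\eta$ is within $1/p$, in operator norm, of the projection on the first $r(U)$ coordinates.
- (D2) For $|U|\le9s$, the same is true for $X^0$, with the coordinate of the fourth group added when $\{1,2\}\subset U$.
- (D3) The column norms $\nu_j$ of $X^0$ lie in $[1,e^h]$.
- (D4) $d$ exceeds $\kappa p\,t_m/t_0$, $\ 4pa_1/\omega$ and $\sqrt R/(\omega\zeta)$.

For (D2), note that the last four groups tend to zero, while $X^0(e_1-e_2)$ lies exactly along the fourth.

Let $X$ be $X^0$ with normalized columns. We calculate in the coordinates of $X^0$. There the penalty on coordinate $j$ is $\rho(\nu_j|b_j|)$, which lies between $\rho(|b_j|)$ and $e^h\rho(|b_j|)$. Sums of penalties below include these weights.

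**Step 2: a penalty that succeeds.** Put $\tau_l=\Gamma t_{l-1}$ and
$$\phi(t)=\sum_{l=1}^m\{e^{lh}-e^{(l-1)h}\}\min(t/\tau_l,1),\qquad\rho_*(t)=\lambda_01\{t>0\}+C_0\phi(t),$$
where $\lambda_0$ is a large absolute constant. We show that $\rho_*$ has the weak oracle property at $(3s,Cd)$.

*Small competitors.* Suppose $|\operatorname{supp}v|\le9s$. By (13) and (D4), $|v_j|\le d\|X^0v\|$ for $j\le2$, and $|v_j|\le d\|X^0v\|/p$ for $j>2$. Hence $\|v\|_1\le3d\|X^0v\|$, and the least squares standard errors on any such support sum to at most $3d$.

On the event $\|\varepsilon\|^2\le2n$, (D2) gives, for $|S|\le3s$ and $|T|\le6s$,
$$\|(P_{S\cup T}-P_S)\varepsilon\|^2\le\sum_{i=r(S)+1}^{r(S)+|T|}\varepsilon_i^2+\varepsilon_{\rm pair}^2+1 .$$
By the maximal inequality for sample means, the right side is at most $C|T|$ for all nonempty $T$, with probability $0.99$. Thus $X$ is regular with parameters $(3s,Cd,C,1/(pd))$.

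The slope of $C_0\phi$ is below $1/(pd)$. By (1) and Proposition 2, it remains to exclude minimizers $b$ with more than $6s$ nonzero coordinates outside $S$.

*Bounds on a large minimizer.* Let $b$ be such a minimizer, and put $v=\beta-b$ and $U=S\cup\operatorname{supp}b$. Then (5) holds. On the event $\|\varepsilon\|^2\le2n$ we have $Q(b)\le Q(\beta)\le5C_0R$. It follows that $|U|\le R/5$ and $\|X^0v\|\le p$. Also, fewer than $6s$ entries of $b$, and so fewer than $9s$ entries of $v$, have modulus at least $\tau_m$.

Let $\bar v$ be the orthogonal projection of $v$ on $\mathcal N$. By (13), $\|v-\bar v\|\le\kappa p\le d$. The choice of $a_2$ gives $\|v_{\rm key}\|_\infty\le3\tau_m/a_2$. Since $t_m\ge\Gamma^2\tau_m$, we get $\|Bv_{\rm key}\|\le t_m$. Then (12) yields
$$\omega\|v_{\rm code}\|\le2a_1(\|X^0v\|+1).$$
Thus $\|v_{\rm code}\|\le d$, and the third group of $X^0v$ has norm at most $(\|X^0v\|+1)/p$.

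The second, fourth and fifth groups have at most $3s$ rows in all. For the first group use (D1) and the maximal inequality. On an event of probability $0.97$ that does not depend on $b$ and includes $\|\varepsilon\|^2\le 2n$, we obtain
$$|\langle\varepsilon,X^0v\rangle|\le C\sqrt{|U|}\,(\|X^0v\|+1). \tag{14}$$

*The penalty of a large minimizer.* We claim that
$$\phi(v_S)-\phi(v_{S^c})\le10|U|. \tag{15}$$
Let $\psi=1+\phi$. Since $e^\ell/\sqrt\Gamma\le h$, for $0<x<x'$ we have
$$\psi(x')/\psi(x)\le\exp\big[h\big(1+\#\{l:x<\tau_l\le\sqrt\Gamma x'\}\big)\big]. \tag{16}$$

On a ladder block $G$, $\bar v=\theta v^{ij}$ with $|\theta|=|\theta_{ij}(v)|\le p$. The interval $(|\theta|t_i,\sqrt\Gamma|\theta|t_j]$ contains no $\tau_l$ with $l>j$. By (11), it contains at most one $\tau_l$ with $l\le i$. Hence
$$\psi(|\theta|t_j)\le e^{(j-i+2)h}\psi(|\theta|t_i).$$
By the choice of $n_{ij}$, and since $|S|\le3s$,
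$$\psi(\bar v_{G\cap S})\le\psi(\bar v_{G\setminus S}), \tag{17}$$
where each sum runs over the indicated coordinates only.

Inequality (17) also holds on the key block. Indeed, (16) gives $\psi(x)\le e^{2h}\psi(a_2x)$, and at least $7s$ entries outside $S$ have modulus at least $a_2\|\bar v_{\rm key}\|_\infty$.

Since $\phi(4pd)\le1$, (17) implies $\phi(v_{G\cap S})-\phi(v_{G\setminus S})\le2|G|$. We use this for the key block, where $2|G|\le7|U|$, and for the ladder blocks contained in $U$.

On any other ladder block some entry of $v$ vanishes. There $|\theta|t_i\le\kappa p$, so $|\theta|t_j\le d$ by (D4). On these blocks, and on all remaining coordinates, $|v_j|\le2pd$. Each such coordinate in $S$ contributes at most $1$. This proves (15).

By (5), (14), (15) and subadditivity,
$$Q(b)-Q(\beta)\ge(\lambda_0/3-C)|U|>0,$$
which is a contradiction. Therefore
$$d_*(X,3s)\le Cd. \tag{18}$$

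**Step 3: no member of $\mathcal F$ does as well.** Let $\rho\in\mathcal F$ have the weak oracle property at $(s,\tilde d)$, and put $\lambda=\rho(3\tilde d)$. Proposition 1(b), applied to the pair block, gives
$$(\tilde d/d)^2\ge c\lambda. \tag{19}$$
In particular $\tilde d\ge cd$. So, at the cost of a constant, we may assume $\tilde d\ge d$. We may also assume $\tilde d\le pd$, since otherwise the theorem follows from (18).

*The penalty must be large somewhere.* Take $\beta=0$. For a small absolute constant $c_1$, consider the competitors
$$b_{\rm code}=c_1\sqrt R\,u_i/(\omega\zeta),\qquad b_{\rm key}=c_1t_mx_i .$$
Only the third group of $X^0b$ is nonzero, and it equals $c_1\sqrt R\,Zu_i$. By Lemma 1(ii), with probability at least $1/2$ one of these competitors lowers the residual term by $cR$. Its entries are at most $d$ on the code block and at most $t_m$ on the key block. Consequently
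$$cR\le C\lambda R/\log N+Cs\,\rho(t_m),$$
and so
$$\lambda\ge c\log p\qquad\text{or}\qquad\rho(t_m)\ge ce^\ell. \tag{20}$$

*The penalty cannot grow fast enough.* Put $y_0=\lambda$ and $y_l=\rho(t_l)$ for $l\ge1$. This sequence is nondecreasing. In Proposition 1(a), let $\beta$ be the part of $v^{ij}$ at level $t_j$, and let $b=\beta-v^{ij}$. Since $\|X^0v^{ij}\|=1$,
$$s_0y_j\le e^hn_{ij}y_i+\tfrac12+6\lambda s_0 .$$
Hence $y_j\le\{e^{(j-i+4)h}+17\}y_i$. With $\gamma=\lceil\ell\log\ell\rceil$, it follows that
$$y_j\le e^{(j-i+21)h}\,y_i\qquad\text{whenever }j-i\ge\gamma. \tag{21}$$

In particular $y_m\le py_1$, so Lemma 2 applies. Call a step $l$ ordinary if $y_l\le e^{1/m}y_{l-1}$. At most $2k+4$ steps are not ordinary.

Divide the $m$ steps into consecutive segments of length $\gamma$. There are at least $2M+1$ full segments, where $M\asymp\ell/\log\ell$. If segment $2i$ has $n_i$ steps that are not ordinary, it contains a run of at least $\gamma/(n_i+1)-1$ ordinary steps. Select one such run for each $i\le M$.

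Over all selected runs together, $\log y_l$ increases by at most $1$. Each of the $M+1$ complementary stretches has at least $\gamma$ steps, so (21) applies to it. Therefore
$$\log\frac{y_m}{y_0}\le\ell+C-h\gamma\sum_{i=1}^M\frac1{n_i+1}\le\ell+C-\frac{M^2\log\ell}{2k+4+M}\le\ell+C-c\min(k_p/k,\ell),$$
where the middle inequality is Cauchy–Schwarz.

Combining this with (20), we obtain in both cases
$$\lambda\ge c\min\{\log p,\ \exp(ck_p/k)\}.$$
Together with (18) and (19), this proves Theorem 1(b). ∎
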